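# Distributed Orientation and Forests-Decomposition: Thresholds for Vertex-Averaged Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed message-passing (LOCAL) model on $n$-vertex graphs of known arboricity $a$. Barenboim and Tzur showed that such a graph can be decomposed into $(2+\epsilon)a$ rooted forests so that the average vertex terminates after $O(1)$ rounds. We ask how far the number of forests, and the out-degree of the underlying orientation, can be reduced before the vertex-averaged complexity starts to grow with $n$.

For orientations we find the exact thresholds. If the orientation must be acyclic, as theirs is, the threshold is $2a$: out-degree $2a-1$ requires $\Omega(n/a^2)$ rounds on average, even with randomization. If directed cycles are allowed, the threshold for randomized algorithms is $a+1$. Out-degree $a$ requires $\Omega(n/a)$ rounds on average, whereas an always-correct randomized algorithm achieves out-degree $a+1$ with expected vertex-averaged complexity $\mathrm{poly}(a)$, whatever the maximum degree. More generally, for $1\le s\le a$, the complexity of out-degree $a+s$ lies between $\Omega(\min\{a/s,n/a\})$ and $\mathrm{poly}((a/s)\log 2a)$.

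We also decompose simple graphs into $a+O(\sqrt a)$ rooted forests with expected vertex-averaged complexity $\mathrm{poly}(a)$. Finally, we show that if $a$ is not known, bounding the out-degree by any function of $a$ takes $\Omega(\log n)$ rounds on average.

## 1 Introduction

### 1.1 Computational Model

The network is a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges. Computation proceeds in synchronous rounds, and messages have unbounded size. A vertex initially knows its unique ID and the IDs of its neighbors, and it has private random bits. Except in Section 7.3, all vertices also know an integer upper bound $a$ on the arboricity.

A vertex must output the direction, and where relevant the label, of *every* edge incident on it. As in [6], it then sends one last message and takes no further part, not even as a relay. Let $\mathrm{time}(v)\ge1$ be the round in which $v$ terminates. The *vertex-averaged complexity* of an algorithm is

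$$\bar T=\max\ \frac1n\sum_{v\in V}\mathbb E[\mathrm{time}(v)],$$

where the maximum is over the admissible $n$-vertex graphs and ID assignments. Taking expectations for randomized algorithms follows [3].

Our algorithms are correct for every choice of the random bits and do not need to know $n$. Our lower bounds allow the algorithm to know $n$, to fail with probability $1/10$, and to use terminated vertices as relays.

### 1.2 Motivation

Vertex-averaged complexity measures the total work of a network. The algorithms of Barenboim and Tzur [6] for sparse graphs rest on one primitive, Procedure Partition of [4]. It repeatedly removes all vertices of degree at most $(2+\epsilon)a$ and orients their remaining edges outwards. A constant fraction of the vertices leaves in each round, so the average vertex runs for $O(1)$ rounds.

The result has about twice as many forests as the graph needs. The out-degree bounds the number of edges that a vertex is responsible for, so it is natural to ask whether this factor of 2 is the price of early termination.

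There is a reason to suspect that it is. Removing a vertex of low degree is always safe, since what remains is a subgraph. Below $2a$ there may be almost no such vertices. A vertex must then fix its edges without seeing the distant parts of the graph, and these may turn out to need the opposite choice.

## 2 Related Work

Feuilloley [9] introduced the averaged measure, and Barenboim and Tzur [6] applied it to graphs of bounded arboricity. Balliu, Ghaffari, Kuhn and Olivetti [3] proved averaged lower bounds for MIS and maximal matching. They also showed that sinkless orientation has deterministic averaged complexity $O(\log^* n)$, and observed that the randomized algorithm of [11] for it has averaged complexity $O(1)$. Locally checkable problems on bounded-degree trees were studied in [2].

In the worst case, Barenboim and Elkin [4] obtain $(2+\epsilon)a$ forests in $O(\log n)$ rounds, which is optimal for constant $a$. Open Problem 11.10 of their book [5] asks for fewer than $2a$ forests. Ghaffari and Su [11] obtained $a+O(\sqrt{a\log n})$ forests in polylogarithmic time for sufficiently large $a$.

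Harris, Su and Vu [12] obtain out-degree $\lceil(1+\epsilon)a\rceil$ in $O(\epsilon^{-1}\log^3 n)$ rounds, and $a+3$ forests in $\mathrm{poly}(\Delta,\log n)$ rounds, where $\Delta$ is the maximum degree. They also prove worst-case lower bounds of $\Omega(1/\epsilon)$ for $(1+\epsilon)a$ forests in multigraphs and of $\Omega(n)$ for $a$ forests.

To our knowledge, every earlier bound for going below $2a$ on general graphs of arboricity $a$ grows with $n$, under either measure.

## 3 Goal

We want the smallest out-degree and the smallest number of forests that can be achieved with a vertex-averaged complexity independent of $n$. We settle the first question exactly for randomized algorithms, and the second up to an additive $O(\sqrt a)$.

## 4 Overview of Our Results and Comparison with Previous Work

Table 1 lists the results. All our lower bounds apply to randomized algorithms.

| Problem | Our lower bound | Our vertex-averaged time | Previous running time |
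|---|---|---|---|
| Acyclic $2a$-orientation | | | $O(a)$ averaged (Det.), by the analysis of [6] |
| Acyclic $(2a-1)$-orientation | $\Omega(n/a^2)$ | | |
| $(a+s)$-orientation, $1\le s\le a$ | $\Omega(\min\{a/s,n/a\})$ | $\mathrm{poly}((a/s)\log 2a)$ (Rand.) | $O((a/s)\log^3n)$ worst case [12] |
| $a$-orientation | $\Omega(n/a)$ | | |
| At most $a+2\sqrt{2a}+5$ rooted forests | $\Omega(\min\{\sqrt a,n/a\})$ | $\mathrm{poly}(a)$ (Rand.) | $\mathrm{poly}(\Delta,\log n)$ worst case, for $a+3$ forests [12] |
| $f(a)$-orientation, $a$ unknown | $\Omega(\log n)$ | | |

*Table 1: Orientations and forests-decompositions of simple graphs.*

The lower bounds (Section 7) are short indistinguishability arguments in the tradition of [13, 12]. Most of the work lies in showing that out-degree $a+1$ can really be reached.

The difficulty is that fixing many edges early uses up capacity at the vertices that remain. Our algorithm has $\Theta(\log n)$ phases, so it cannot afford to lose one unit in each. We therefore proceed in three steps.

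1. **Fractional orientation (Section 8).** Each phase fixes half of the remaining edges, fractionally. We prove that the rest stays feasible by interpolating between the computed solution and an unknown feasible one. The losses form a convergent series.
2. **Rounding (Section 9.2).** We round bit by bit along trails, which we keep short by random cuts. Each vertex makes at most one cut in the entire execution when $s=1$.
3. **Forests (Section 9.3).** We color the oriented edges greedily while avoiding monochromatic cycles. The edges left over are shown to have *in*-degree $O(\sqrt a)$.

The steps run as a pipeline, so no vertex waits for a step to end everywhere.

Several ingredients come from earlier work. The height rule of Section 8 and Lemma 8.1 adapt the proportional allocation algorithm of [1]. Splitting edges along trails is classical (see [10]), and Su and Vu [14] round fractional orientations bit by bit. Cutting long paths at random while keeping loads small appears in [15, 12]. Blumenstock and Fischer [7] convert orientations into forests sequentially, by a different method.

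## 5 Preliminaries

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\mathrm{poly}(z)$ means $O(z^C)$ for an absolute constant $C$. For $F\subseteq E$ and $X\subseteq V$, let $F(X)$ be the set of edges of $F$ with both endpoints in $X$. Arboricity at most $a$ implies $|E(X)|\le a|X|$. We use the fact that $K_{2k}$ is a union of $k$ edge-disjoint Hamiltonian paths.

A *$k$-orientation* is an orientation with all out-degrees at most $k$. A *$k$-forests-decomposition* is an orientation together with a labeling of the edges by $[k]$, such that each label class is a forest in which every vertex has at most one outgoing edge. In particular, it is a $k$-orientation.

A *fractional orientation* $x$ of $F\subseteq E$ gives the endpoints of each edge $e=uv\in F$ nonnegative *shares* $x_e(u),x_e(v)$ that sum to 1. The *load* of $v$ is $x(v)=\sum_{e\ni v}x_e(v)$.

Given capacities $c:V\to\mathbb R_{\ge0}$, the set $F$ is *$c$-feasible* if it has a fractional orientation with $x(v)\le c(v)$ for all $v$. In that case $|F(X)|\le c(X):=\sum_{v\in X}c(v)$ for all $X$. By rooting $a$ forests that cover $G$, we see that $E$ is feasible for the constant capacity $a$.

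The *$t$-view* of $v$ consists of the edges incident on vertices within distance $t$ of $v$, the IDs of their endpoints, and the random bits within distance $t$. It determines whether $v$ terminates by round $t$, and with what output. By Markov's inequality, the expected number of vertices with $\mathrm{time}(v)>t$ is at most $n\bar T/t$.

## 6 Basic Techniques

### 6.1 Prompt Computations

Our procedures compute a value for every edge. An edge is *finished* when both endpoints know its value. Let $N(t)$ be the expected number of edges that are unfinished after round $t$.

Fix a parameter $z\ge\log 2a$. A computation is *prompt* if there is an absolute polynomial $P$, with nonnegative coefficients, such that

$$N(P(z,h))\le2^{-h}m\qquad\text{for every integer }h\ge1.$$

**Lemma 6.1.** *Suppose that a computation is prompt and that each vertex terminates at most one round after its last edge is finished. Then the vertex-averaged complexity is $\mathrm{poly}(z)$. With high probability, all vertices terminate within $\mathrm{poly}(z\log n)$ rounds.*

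*Proof.* Let $h_0=\lceil\log 2a\rceil\le z+1$. After round $P(z,h)+1$, the expected number of active vertices is at most $2\cdot2^{-h}an\le2^{h_0-h}n$. Hence

$$\bar T\le P(z,h_0)+1+\sum_{h\ge h_0}2^{h_0-h}P(z,h+1)=\mathrm{poly}(z).$$

For the second claim, take $h=\Theta(\log n)$ and apply Markov's inequality. ∎

### 6.2 Analysis of an Algorithm Composed of Stages

Suppose that a prompt computation, which we call stage 0, is followed by stages $1,\dots,J$. Each edge goes through the stages in order, at its own pace. Let $N_j(t)$ be the expected number of edges that have not finished stage $j$ after round $t$.

**Lemma 6.2.** *Let $J=\mathrm{poly}(z)$. Suppose that an absolute polynomial $Q=Q(z,h)\ge1$ satisfies*

$$N_j(t+Q)\le aQ\,\big(N_{j-1}(t)+2^{-h}m\big)$$

*for all $j\in[J]$, all $t$ and all $h\ge1$. Then the whole computation is prompt.*

*Proof.* Induction on $j$ gives

$$N_j\big(P(z,h)+jQ\big)\le(j+1)(aQ)^j\,2^{-h}m.$$

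Since $\log a\le z$, the logarithm of $(J+1)(aQ)^J$ is at most $\mathrm{poly}(z)\cdot\log 2h$. This is at most $h/2$ whenever $h\ge h_1(z)$, for a suitable polynomial $h_1$. To get the bound $2^{-h'}m$, take $h=2h'+\lceil h_1(z)\rceil$. The corresponding round is polynomial in $z$ and $h'$. ∎

### 6.3 Procedure Mark

Let $D$ be a fixed digraph of out-degree at most $d$, and suppose that there are $J$ stages and $R$ *slots*. In Procedure Mark$(d,J,R)$, each vertex of $D$ independently becomes *marked* with probability $q=1/(128d^2)$. A marked vertex picks a uniformly random pair in $[J]\times[R]$ as its mark. Put $p=q/(JR)$.

A *stage-$j$ walk* starts at a fixed vertex and follows arcs of $D$ according to these rules:

- At the outset it knows all marks of stages $1,\dots,j-1$.
- When it first visits a vertex, it names a slot $i$ and then reads that vertex's mark. If the mark is $(j,i)$, it stops.
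- It may also stop for other reasons. All its choices depend only on the marks it knows or has read.

The walk can thus prefer vertices that have already spent their mark. The next lemma shows that this does not help it.

**Lemma 6.3.** *Let $h\ge1$ and $\ell=\lceil h/p\rceil$. A stage-$j$ walk visits more than $2\ell$ distinct vertices with probability at most $2^{1-h}$.*

*Proof.* The first $2\ell$ distinct vertices of the walk are spanned by an out-tree of $D$ rooted at the start. There are at most $(4d)^{2\ell}$ such trees, since there are at most $4^{2\ell}$ shapes and at most $d$ choices for each arc. A given tree has at least $\ell$ marked vertices with probability at most $\binom{2\ell}{\ell}q^\ell\le(4q)^\ell$. So the probability that some such tree has at least $\ell$ marked vertices is at most $(64d^2q)^\ell=2^{-\ell}$.

If there is no such tree, a walk that visits more than $2\ell$ vertices passes at least $\ell$ vertices with no mark of an earlier stage. Conditioned on everything the walk knows, each of them stops it at the first visit with probability at least $p$. The probability of passing $\ell$ of them is at most $(1-p)^\ell$. Finally, $2^{-\ell}+(1-p)^\ell\le2^{1-h}$. ∎

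## 7 Lower Bounds

### 7.1 $(a+s)$-Orientation Requires $\Omega(\min\{a/s,n/a\})$ Vertex-Averaged Complexity

Let $w=8a$ and $N=\lfloor n/w\rfloor$. The graph $G_0$ has layers $L_1,\dots,L_N$ of $w$ vertices each, and consecutive layers are joined by an $a$-regular bipartite graph. The remaining vertices are isolated. For $k\in[N]$, obtain $G_k$ from $G_0$ by adding $a$ edge-disjoint spanning trees on $L_k$.

In $G_k$, each vertex of another layer has exactly $a$ edges in the direction of $L_k$. Giving one of these to each tree covers $G_k$ by $a$ forests. So all these graphs have arboricity at most $a$.

**Theorem 7.1.** *Let $a\ge1$ and $s\ge0$. Suppose that an algorithm outputs an $(a+s)$-orientation with probability at least $9/10$ on every $n$-vertex graph of arboricity at most $a$. Then $\bar T=\Omega(\min\{a/s,n/a\})$, where $a/0=\infty$.*

*Proof.* Since $\bar T\ge1$, we may assume $n\ge96a$. Then $N\ge12$ and $n\le2Nw$. Fix the IDs, let $t=\lfloor32\bar T\rfloor+1$, and call a vertex *slow* if it runs for more than $t$ rounds.

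In $G_0$, the expected number of slow vertices is at most $n/32\le Nw/16$. At least $N/4$ indices lie in $[N/3,2N/3]$. For one of them, say $i$, the layer $L_i$ has at most $w/4$ slow vertices in expectation.

If $t+2>N/3$, then $\bar T=\Omega(n/a)$ and we are done. Otherwise $k=i-t-1$ and $k'=i+t+1$ both lie in $[N]$. Consider the edges between $L_{i+1}$ and the vertices of $L_i$ that are not slow. Let $Y$ count those that the endpoint in $L_i$ declares outgoing, and let $Y'$ count those that it declares incoming. In $G_0$ we have $\mathbb E[Y+Y']\ge\frac34aw$. The $t$-views of $L_i$ are the same in $G_0$, $G_k$ and $G_{k'}$, so $(Y,Y')$ has the same distribution in all three graphs.

In $G_k$, the set $X=L_k\cup\dots\cup L_i$ spans exactly $a|X|-a$ edges. In an $(a+s)$-orientation, at most $a+s|X|=a+sw(t+2)$ edges can therefore leave $X$. Allowing for failure,

$$\mathbb E[Y]\le a+sw(t+2)+aw/10.$$

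The same argument in $G_{k'}$, with $X=L_{i+1}\cup\dots\cup L_{k'}$, gives the same bound for $\mathbb E[Y']$. Adding the two and using $2a\le aw/4$, we obtain $s(t+2)\ge0.15a$. This is impossible for $s=0$, and it gives $\bar T=\Omega(a/s)$ otherwise. ∎

### 7.2 Acyclic $(2a-1)$-Orientation Requires $\Omega(n/a^2)$ Vertex-Averaged Complexity

In any subgraph of $G$, at least a $1/(2a+1)$ fraction of the vertices have degree at most $2a$. So Procedure Partition with threshold $2a$ computes an acyclic $2a$-orientation with vertex-averaged complexity $O(a)$, by the analysis of [6]. An acyclic $(2a-1)$-orientation always exists, but it cannot be found quickly.

A *block* consists of a clique $K_{2a}$ and two *terminals*. The left terminal is adjacent to $a$ vertices of the clique, and the right terminal to the other $a$. A block is a union of $a$ spanning trees.

Let $M=\lfloor(n-1)/(9(2a+1))\rfloor$. Form a chain of $9M$ blocks, identifying the right terminal of each block with the left terminal of the next. Add isolated vertices to reach $n$ vertices. The chain has arboricity $a$.

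Given an orientation, call a block *rightward* if all its edges at the left terminal leave that terminal. Call it *leftward* if the same holds at the right terminal.

**Lemma 7.2.** *In an acyclic $(2a-1)$-orientation of the chain, every block is rightward or leftward, and no leftward block precedes a rightward block.*

*Proof.* The orientation of a block has a source. A clique vertex has $2a$ edges, all within the block, so the source is a terminal.

If block $j$ is leftward, then block $j+1$ is not rightward, since otherwise their common terminal would have out-degree $2a$. So block $j+1$ is leftward too, and the claim follows by induction. ∎

**Theorem 7.3.** *Suppose that an algorithm outputs an acyclic $(2a-1)$-orientation with probability at least $9/10$ on every $n$-vertex graph of arboricity at most $a$. Then $\bar T=\Omega(n/a^2)$.*

*Proof.* We may assume $n\ge28a$, so that $M\ge1$ and $M=\Omega(n/a)$. Suppose that $\bar T\le M^2/(8n)$. Assign the IDs $1,\dots,n$ uniformly at random.

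Call a block *fast* if both its terminals stop by round $M$. The expected number of blocks that are not fast is at most $2n\bar T/M\le M/4$. So for some $i$ with $2M<i\le3M$, the blocks $i$ and $i'=i+5M$ are both fast with probability at least $3/4$.

For $j\in\{i,i'\}$, let $\mathcal L_j$ be the event that block $j$ is fast and is leftward according to the output of its right terminal. Define $\mathcal R_j$ symmetrically. By Lemma 7.2, the event $(\mathcal L_i\cup\mathcal R_i)\cap(\mathcal L_{i'}\cup\mathcal R_{i'})$ has probability at least $3/4-1/10=0.65$.

The blocks $j-M,\dots,j+M$ form a window that contains the $M$-views of both terminals of block $j$. This window has a reflection that exchanges these terminals. Permuting the IDs and random bits by the reflection preserves their distribution and exchanges $\mathcal L_j$ with $\mathcal R_j$.

The windows of $i$ and $i'$ are disjoint, so the four combinations of events are equally likely. Hence $\Pr[\mathcal L_i\cap\mathcal R_{i'}]\ge0.65/4>1/10$. By Lemma 7.2 the output is invalid on this event, a contradiction. Thus $\bar T>M^2/(8n)=\Omega(n/a^2)$. ∎

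### 7.3 Unknown Arboricity Requires $\Omega(\log n)$ Vertex-Averaged Complexity

Section 6.1 of [6] notes that standard reductions remove the assumption that $a$ is known. For forests-decomposition, no such reduction can preserve constant vertex-averaged complexity. The proof is Linial's high-girth argument [13], applied to each vertex separately.

**Theorem 7.4.** *Let $f$ be a function into the positive integers. Suppose that an algorithm that is not given the arboricity outputs an $f(a)$-orientation with probability at least $9/10$ on every graph, where $a$ is the arboricity of that graph. Then $\bar T=\Omega(\log n)$ on graphs of arboricity at most $8f(1)$. The hidden constant depends only on $f(1)$.*

*Proof.* Let $k=f(1)$. Erdős and Sachs [8] showed that for every even $n'\ge4\Delta^g$ there is a $\Delta$-regular graph on $n'$ vertices with girth at least $g$. Take such a graph with $\Delta=8k$, $n'\in\{n-1,n\}$ and $g=\Omega(\log n)$, adding an isolated vertex if necessary.

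Let $t=\lfloor(g-3)/2\rfloor$. The $t$-view of a vertex $v$ is also its $t$-view in an $n$-vertex forest. So with probability at most $1/10$, $v$ stops by round $t$ and declares more than $k$ outgoing edges. Its expected declared out-degree is thus at most

$$k+8k\big(1/10+\Pr[\mathrm{time}(v)>t]\big).$$

In a valid output, the $n'$ vertices have average out-degree $4k$. The expected average is therefore at least $3.6k$. It follows that $\Pr[\mathrm{time}(v)>t]$ is at least $1/5$ on average over these vertices, and so $\bar T=\Omega(t)$. ∎

## 8 A Deterministic Algorithm for Fractional Orientation

From now on $s$ is an integer with $1\le s\le a$, and $z=(a/s)\log 2a$.

### 8.1 Procedure Fractional-Phase

The procedure receives capacities $0\le c(v)\le2a$, a $c$-feasible set $F\subseteq E$, and a number $0<\gamma\le a$. It communicates only over $F$. Set

$$r=\lceil14a/\gamma\rceil,\qquad w=r^2,\qquad\tau=(2r+1)w.$$

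A vertex is *heavy* if it has more than $ar$ edges in $F$, and *light* otherwise. Each vertex holds a height $H(v)$, initially 0. The heights define a fractional orientation of $F$ by

$$x_{uv}(v)=\mathrm{clip}\Big(\frac12+\frac{H(u)-H(v)}{2w}\Big),\qquad\text{where }\mathrm{clip}(\xi)=\min\{1,\max\{0,\xi\}\}.$$

Note that

$$x_{uv}(v)>0\ \Longrightarrow\ H(u)>H(v)-w.\tag{1}$$

The procedure has two steps.

1. In each of $\tau$ rounds, every vertex that is heavy or has $x(v)>c(v)+2\gamma$ raises its height by 1.
2. Let $V_i=\{v:H(v)>iw\}$ and $F'=F(V_r)$. The edges of $F\setminus F'$ fix their current shares permanently. Each vertex sets
$$c'(v)=c(v)+4\gamma-\sum_{e\in F\setminus F',\ e\ni v}x_e(v).$$

The running time is $O((a/\gamma)^3)$. In the following lemmas, $H$ and $x$ have their final values.

**Lemma 8.1.** *If $H(v)<\tau$, then $x(v)\le c(v)+3\gamma$. If $v$ is light and $H(v)>0$, then $x(v)\ge c(v)+\gamma$.*

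*Proof.* The load of $v$ cannot increase in a round in which $v$ rises, and it cannot decrease in a round in which $v$ stays. The load of a light vertex changes by at most $ar/(2w)\le\gamma$ per round.

If $H(v)<\tau$, then $v$ is light. Consider the last round in which it stayed. Its load was at most $c(v)+2\gamma$ before that round and at most $c(v)+3\gamma$ after it, and it has not increased since.

For the second claim, consider the last round in which $v$ rose. Its load exceeded $c(v)+2\gamma$ before that round and $c(v)+\gamma$ after it, and it has not decreased since. ∎

**Lemma 8.2.** $|F'|\le|F|/2$.

*Proof.* The sets $F(V_{i-1})\setminus F(V_i)$, for $i\in[r]$, are disjoint. Choose $i$ for which this set has at most $|F|/r$ edges. By (1), an edge that has a positive share at a vertex of $V_i$ lies in $F(V_{i-1})$. Since $F$ is $c$-feasible,

$$\sum_{v\in V_i}x(v)\le|F(V_{i-1})|\le|F(V_i)|+\frac{|F|}r\le c(V_i)+\frac{|F|}r.$$

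There are at most $2|F|/(ar)$ heavy vertices, and $c(v)+\gamma\le3a$ for every $v$. So Lemma 8.1 gives

$$\sum_{v\in V_i}x(v)\ge c(V_i)+\gamma|V_i|-\frac{6|F|}r.$$

Hence $|V_i|\le7|F|/(\gamma r)\le|F|/(2a)$, and $|F'|\le|F(V_i)|\le a|V_i|\le|F|/2$. ∎

**Lemma 8.3.** *The capacities $c'$ are nonnegative, and $F'$ is $c'$-feasible.*

*Proof.* Let $y$ be a fractional orientation of $F$ with $y(v)\le c(v)$ for all $v$. It is used only in the analysis. Put $\psi(\xi)=\mathrm{clip}((\xi-rw)/(rw))$. For $e=uv\in F$ define

$$\theta_e=\psi\big(\min\{H(u),H(v)\}\big),\qquad x'_e=\theta_e\,y_e+(1-\theta_e)\,x_e.$$

Then $x'$ is a fractional orientation of $F$, and it agrees with $x$ on $F\setminus F'$. It therefore suffices to show that $x'(v)\le c(v)+4\gamma$ for every $v$.

Every edge $e$ at $v$ has $\theta_e\le\psi(H(v))$. By (1), every edge with $x_e(v)>0$ has $\theta_e\ge\psi(H(v)-w)$. Thus

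$$x'(v)\le\psi(H(v))\,y(v)+\big(1-\psi(H(v)-w)\big)\,x(v).$$

If $H(v)=\tau$, the second coefficient is 0, and so $x'(v)\le c(v)$. Otherwise, Lemma 8.1 shows that both $y(v)$ and $x(v)$ are at most $c(v)+3\gamma$. The two coefficients sum to at most $1+1/r$, so

$$x'(v)\le(1+1/r)(c(v)+3\gamma)\le c(v)+3\gamma+5a/r\le c(v)+4\gamma.\qquad∎$$

### 8.2 A Prompt Fractional Orientation with Loads at Most $a+s/4$

Start with $F=E$ and $c\equiv a$. In phase $i=1,2,\dots$, run Procedure Fractional-Phase with $\gamma_i=s/(16i(i+1))$, and replace $(F,c)$ by $(F',c')$. A vertex takes part only while it has an edge in $F$.

**Theorem 8.4.** *This deterministic algorithm is prompt, and it computes a fractional orientation of $G$ with all loads at most $a+s/4$.*

*Proof.* After phase $i$, the fixed load of a vertex plus its capacity is $a+4\sum_{j\le i}\gamma_j\le a+s/4$. By induction and Lemma 8.3, the capacities stay in $[0,2a]$ and $F$ stays feasible. So every phase receives a legal input, and the fixed load never exceeds $a+s/4$.

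The first $h$ phases take $O((a/s)^3h^7)$ rounds. By Lemma 8.2, they leave at most $2^{-h}m$ edges unfixed. ∎

## 9 Randomized Algorithms

### 9.1 Overview

Both algorithms in this section append stages to an earlier computation, and both are analyzed with Lemma 6.2. The random marks affect the output, but its validity does not depend on them.

In every stage, a vertex relays information over an edge only until it has learned that edge's value for the stage and has passed on what it learned. A vertex can therefore terminate once its own edges have finished the last stage, as Lemma 6.1 requires.

### 9.2 $(a+s)$-Orientation in $\mathrm{poly}((a/s)\log 2a)$ Vertex-Averaged Complexity

**Stage 0.** Let $B=\lceil\log(16a/s)\rceil$, and run the algorithm of Theorem 8.4. When the shares of an edge are fixed, round the smaller one down and the larger one up, to multiples of $2^{-B}$.

A vertex gains only on edges where its share exceeds $1/2$, and it has at most $4a$ of these. It gains at most $4a2^{-B}\le s/4$ in total, so all loads are now at most $a+s/2$.

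Let $\Gamma$ be the graph formed by the edges with two positive shares. A positive share is at least $2^{-B}$, so $\Gamma$ has maximum degree at most $2^{B+1}a$, however large the degrees of $G$ are.

Each vertex divides its $\Gamma$-edges among $g=\lceil s/3\rceil$ virtual *copies* of itself. It does so in the order of its neighbors' IDs, giving each copy at most

$$d=\lceil2^{B+1}a/g\rceil=O((a/s)^2)$$

edges. Each copy numbers its edges with distinct slots from $[d]$. The copies run Procedure Mark$(d,B,d)$. The digraph $D$ consists of the copies, with each $\Gamma$-edge taken in both directions. It does not depend on the marks.

**Stage $j\in[B]$.** At the start of this stage, all shares are multiples of $\delta_j=2^{j-1-B}$. Call an edge *odd* if its shares are odd multiples of $\delta_j$. Odd edges belong to $\Gamma$. Any other edge finishes the stage immediately, unchanged. A vertex waits until all its edges have finished stage $j-1$, and then proceeds as follows.

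1. If a copy has the mark $(j,i)$ and its edge in slot $i$ is odd, it sets that edge aside. Each copy pairs up its other odd edges in slot order, leaving at most one unpaired.
2. The pairs link the odd edges into open and closed trails. The vertices of each trail learn the entire trail by relaying along it. They choose a direction for it by a fixed rule based on IDs.
3. If the trail traverses an edge from $u$ to $v$, the share of $u$ increases by $\delta_j$ and the share of $v$ decreases by $\delta_j$.

All shares are now multiples of $2\delta_j$ in $[0,1]$. After stage $B$ they are 0 or 1, and each edge is oriented away from the endpoint with share 1.

**Lemma 9.1.** *The result is an $(a+s)$-orientation.*

*Proof.* At any copy, the changes on two paired edges cancel. In stage $j$ a copy has at most one edge outside its pairs, or at most two if it is marked for this stage. It is marked for at most one stage. Its total gain is therefore at most $\sum_{j=1}^B\delta_j+1/2<3/2$.

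Since $g\le(s+2)/3$, the final load of a vertex is less than $a+s/2+3g/2\le a+s+1$. This load is an integer and equals the out-degree. ∎

**Lemma 9.2.** *The computation is prompt.*

*Proof.* Fix $j$, $t$ and $h$. Let $\ell=\lceil h/p\rceil$, with $p$ as in Section 6.3, and let $\lambda=2d\ell$. Note that $\lambda$ is bounded by a polynomial in $z$ and $h$.

Fix an edge $e$ of $\Gamma$. The set of odd edges is determined by the marks of earlier stages. If $e$ is odd, follow its trail from $e$ in one direction, until it ends or closes. On first reaching a copy, name the slot of the edge of arrival. If the copy has that mark, the trail ends there. So this is a stage-$j$ walk.

By Lemma 6.3, except with probability $4\cdot2^{-h}$, the walks in both directions visit at most $2\ell$ copies each. In that case the trail has at most $4\ell\cdot d/2=\lambda$ edges.

Call a vertex *late* if one of its edges has not finished stage $j-1$ after round $t$. The expected number of late vertices is at most $2N_{j-1}(t)$. A trail with at most $\lambda$ edges and no late vertex finishes stage $j$ by round $t+2\lambda+2$. A late vertex lies on at most $gd\le ad$ trails. Therefore

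$$N_j(t+2\lambda+2)\le(1+2ad\lambda)\,N_{j-1}(t)+4\cdot2^{-h}m.$$

Stage 0 is prompt by Theorem 8.4, and $B=O(z)$, so Lemma 6.2 applies. ∎

Lemmas 9.1, 9.2 and 6.1 give the following theorem.

**Theorem 9.3.** *Let $1\le s\le a$ be integers known to all vertices. On every graph of arboricity at most $a$, the algorithm always outputs an $(a+s)$-orientation, and its expected vertex-averaged complexity is $\mathrm{poly}((a/s)\log 2a)$. In particular, an $(a+1)$-orientation can be computed with expected vertex-averaged complexity $\mathrm{poly}(a)$.*

### 9.3 $(a+O(\sqrt a))$-Forests-Decomposition in $\mathrm{poly}(a)$ Vertex-Averaged Complexity

Take $s=1$, and let the entire algorithm of Section 9.2 be the new stage 0. Its output is a digraph $D$ of out-degree at most $a+1$. Put

$$\sigma=\lceil\sqrt{2a}\,\rceil,\qquad K=a+\sigma.$$

The vertices run Procedure Mark$(a+1,K,K)$ with fresh random bits. The slots are now the $K$ *colors*. Each vertex numbers its outgoing edges $1,2,\dots$ in the order of its neighbors' IDs.

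An edge is *uncolored*, *colored* or *cut*, and initially all edges are uncolored. Each vertex $v$ keeps a growing set $U(v)$ of *used* colors, initially empty. Stage $j\in[K]$ has three steps.

1. Each uncolored outgoing edge of $v$, with number $k$, *tentatively* takes the color $i\equiv k+j\pmod K$, provided that $i\notin U(v)$.
2. If $v$ has the mark $(j,i)$ and has an outgoing edge of color $i$, tentative or not, then this edge is cut. It loses its color for good, and $i$ is added to $U(v)$.
3. On each monochromatic cycle, the tentative edge whose tail has the smallest ID is *withdrawn* and becomes uncolored again. Every other tentative edge becomes colored, and its color is added to the used set of its tail.

A vertex never has two outgoing edges of the same color. So the cycles of one color are directed and vertex-disjoint. By induction, each of them contains a tentative edge, and each color class is a forest at the end of every stage. Moreover, at the end of every stage, $|U(v)|$ equals the number of outgoing edges of $v$ that are colored or cut.

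**Lemma 9.4.** *After stage $K$, every vertex has at most $K/\sigma$ uncolored incoming edges.*

*Proof.* Let $\Phi(v)=[K]\setminus U(v)$, taken after the last stage. If an edge $v\to u$ is still uncolored, then $|U(v)|\le a$, and so $|\Phi(v)|\ge\sigma$. Since $G$ is simple, distinct edges entering $u$ have distinct tails. It therefore suffices to show that the sets $\Phi(v)$ of the tails of the uncolored edges entering $u$ are pairwise disjoint.

Let $v\to u$ and $v'\to u$ be uncolored, and let $i\in\Phi(v)\cap\Phi(v')$. Used sets only grow, so each of these edges took color $i$ tentatively in some stage and was withdrawn. Let these stages be $j\le j'$, respectively.

At the end of stage $j$, the rest of the cycle of $v\to u$ is a path $\pi$ of color $i$ from $u$ to $v$. Every vertex of $\pi$ other than $v$ has used color $i$. Such a vertex may later have its edge cut, but it never gets another edge of color $i$. The vertex $v$ has no outgoing edge of color $i$ at the end of any stage.

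So at the end of stage $j'$, the maximal path of color $i$ from $u$ is an initial part of $\pi$. It ends either at $v$ or at a vertex that has used color $i$. On the other hand, this path ends at $v'$, because $v'\to u$ has just been withdrawn from a cycle of color $i$. Since $v'$ has not used color $i$, we conclude that $v'=v$. ∎

**The output.** The colored edges form $K$ forests. The other edges are handled as follows.

- Each uncolored edge is reversed. Its new tail gives it the next free number in $[\lfloor K/\sigma\rfloor]$ as soon as the edge finishes stage $K$. This is possible by Lemma 9.4.
- The cut edges keep their direction and form one more class. Each vertex has at most one outgoing cut edge.

This gives $\lfloor K/\sigma\rfloor+1$ classes of out-degree at most 1. Split each class in two, according to whether an edge points to a larger or a smaller ID. Each part is then a forest. The total number of forests is

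$$K+2\lfloor K/\sigma\rfloor+2\le a+\sigma+2a/\sigma+4\le a+2\sqrt{2a}+5.$$

**Implementation of a stage.** A vertex performs steps 1 and 2 once all its edges have finished the previous stage, and it informs its out-neighbors. An edge that has no color after step 2 is then finished.

Let $D_i$ be the digraph of color $i$ after step 2. Let $I_i(v)$ be the set of vertices with a directed path to $v$ in $D_i$, including $v$ itself. Once a vertex has heard from all its in-neighbors, it creates a report for each color $i$. The report lists its edges in $D_i$ and says which of them are tentative. Reports are forwarded along $D_i$.

A vertex $v$ knows that it holds all reports from $I_i(v)$ when the set of their authors is closed under taking in-neighbors in $D_i$. Any cycle of color $i$ through $v$ lies in $I_i(v)$. So $v$ can now perform step 3 for its edge of color $i$, forward the last reports, and finish this edge.

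Information thus travels only along the orientation. This matters because a slow vertex may have very many in-neighbors, but it has few out-neighbors.

**Lemma 9.5.** *The computation is prompt.*

*Proof.* Fix $j$, $t$ and $h$, and let $\lambda=2\lceil h/p\rceil$, which is polynomial in $a$ and $h$. Call a vertex *late* if it, or one of its in-neighbors in $D$, has an edge that has not finished stage $j-1$ after round $t$. The expected number of late vertices is at most $2(a+2)N_{j-1}(t)$.

An edge with tail $v$ finishes stage $j$ by round $t+\lambda+3$, unless one of the following holds:

- (a) The vertex $v$ is late.
- (b) The edge lies in some $D_i$, and a late vertex has a path of at most $\lambda$ edges to $v$ in $D_i$.
- (c) The edge lies in some $D_i$, and some vertex has a simple path of exactly $\lambda$ edges to $v$ in $D_i$.

Since each $D_i$ has out-degree at most 1, a late vertex accounts for at most $a+1+K(\lambda+1)$ edges in (a) and (b).

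For (c), condition on $D$, and fix a color $i$ and one of the at most $m$ vertices $u$ that have an outgoing edge. The outcome of step 1 depends only on marks of earlier stages. So following $D_i$ from $u$, and always naming slot $i$, is a stage-$j$ walk. By Lemma 6.3, it visits more than $\lambda$ distinct vertices with probability at most $2^{1-h}$. When it does, it accounts for at most one edge in (c). Therefore

$$N_j(t+\lambda+3)\le2(a+2)\big(a+1+K(\lambda+1)\big)N_{j-1}(t)+2K\,2^{-h}m.$$

Stage 0 is prompt by Lemma 9.2, and $K=O(z)$, so Lemma 6.2 applies. The final labeling adds $O(1)$ rounds for each edge. ∎

Together with Lemma 6.1, this proves the following theorem.

**Theorem 9.6.** *On every simple graph of arboricity at most $a$, where $a$ is known, the algorithm always outputs a decomposition into at most $a+2\sqrt{2a}+5$ rooted forests. Its expected vertex-averaged complexity is $\mathrm{poly}(a)$.*

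## 10 Discussion

For every fixed $a$, the randomized vertex-averaged complexity of $k$-orientation is $\Theta(n)$ for $k=a$ and $O(1)$ for $k\ge a+1$. For acyclic $k$-orientation it is $\Theta(n)$ for $k=2a-1$ and $O(1)$ for $k\ge2a$. The linear upper bounds come from collecting the whole component. The factor of 2 in [6] is thus exactly the cost of acyclicity, at least when randomization is allowed. For example, planar graphs can be given out-degree 4 in $O(1)$ rounds on average, whereas Procedure Partition with $a=3$ guarantees 6.

The dependence on $a$ cannot be removed. For $n\ge a^2$, Theorems 7.1, 9.3 and 9.6 show that both $(a+1)$-orientation and our forests-decomposition have vertex-averaged complexity $a^{\Theta(1)}$. We have not tried to optimize the exponents. By Lemma 6.1, both algorithms also finish everywhere within $\mathrm{poly}(a\log n)$ rounds with high probability.

Theorem 9.3 uses only the fact that $G$ has an $a$-orientation, so it also holds with pseudoarboricity in place of arboricity. Theorem 9.6 gives fewer than $2a$ forests when $a\ge17$.

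## 11 Conclusion and Future Research Directions

With known arboricity and a vertex-averaged complexity independent of $n$, the out-degree $(2+\epsilon)a$ of [6] can be lowered to $2a$ for acyclic orientations and, using randomization, to $a+1$ in general. Neither value can be lowered further.

Two questions remain. The first is the exact threshold for rooted forests, which we have placed between $a+1$ and $a+2\sqrt{2a}+5$. The second is whether randomization is needed. Our fractional orientation is deterministic, and random bits serve only to cut long trails and paths. We do not know whether a deterministic algorithm can achieve out-degree below $2a$ with a vertex-averaged complexity independent of $n$.
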